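\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,booktabs,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\hop}{hop}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{When Nearest-Neighbour Feedback Is as Safe as Centralized Control
in Actuator-Limited Formation Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety certificates for distributed formation transitions are usually
sufficient only. When one fails under actuator limits, it is unclear whether
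the maneuver is impossible or the protocol is inadequate. This paper shows
that, for a broad class of problems, local feedback loses nothing. The agents
are identical, of first or second order, with per-axis bounds on inputs and
disturbances. Their relative errors must stay in box corridors on an
arbitrary graph, with link-specific margins that satisfy a shape condition
(strictly decreasing for single integrators, concave for double
integrators). Each agent pushes at full authority against the constraint that
it predicts will be violated first. This memoryless rule keeps the corridors
from every state from which a centralized controller could keep them, even
one that knows the future disturbances. A shortest-path test identifies these
states. Given positive clearance on a finite window, a Lipschitz version works
with a graph-independent gain. The result stops at second order: for
integrators with lags of total order three or more, no memoryless, almost
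everywhere continuous law with a fixed hop radius matches centralized
collision avoidance on all chains. The shape condition, the equal input
bounds and their box form cannot be dropped either.
\end{abstract}

\section{Introduction}
A team that changes formation must keep its members apart and its links in
range throughout the maneuver. Purswani, Agarwal and Tiwari \cite{source}
certify such transitions for kinematic agents by comparing a disagreement
envelope with the geometric margin of the plan, and they use the comparison to
choose a coupling gain offline. Their certificate is only sufficient, and they
leave actuator limits and higher-order dynamics open.

With bounded actuators, some initial states cannot be rescued by any
controller. The others form the viability kernel \cite{aubin}, the largest set
that any certificate could cover. Membership in the kernel is a global
property. Two distant agents may have to act at full authority immediately
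because the links between them are jointly about to run out of slack, although
neither can see the other. One would therefore expect local feedback to give
up part of the kernel. This paper asks whether it must.

Existing distributed designs give sufficient conditions for safety. They
include connectivity maintenance for double integrators \cite{savla}, barrier
certificates \cite{wang}, and recent funnel controllers for higher-order
formations \cite{schaa} and for heterogeneous platoons with input limits
\cite{trakas}. Sadraddini et al.\ \cite{sadra} compute robust invariant sets
for platoons, with a centralized policy and a more conservative distributed
one. The closest work on the certificate side is that of Shi et al.\
\cite{shi}. They sum separation constraints along paths to obtain necessary
tests for double integrators and solve an admission problem exactly for a
chain at rest, but they plan centrally for moving formations. These works do
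not give a local feedback that is safe on the whole kernel, or show that none
exists.

This paper establishes both outcomes and shows that the order of the agents
separates them. Its contributions are as follows.
\begin{enumerate}
\item For identical agents of order one or two, with per-axis input bounds and
box corridors satisfying Assumption~\ref{ass:shape}, one memoryless
nearest-neighbour protocol is safe on the entire viability kernel, on every
graph (Theorem~\ref{thm:main}).
\item In the same setting, positive clearance on a finite window allows a
Lipschitz protocol whose parameters do not depend on the graph or the team
size (Theorem~\ref{thm:gain}).
\item For order three or more, and for each hop radius, there is a chain on
which no memoryless, almost everywhere continuous law is safe on the whole
kernel. Counterexamples also exist for one inadmissible margin, for unequal
input bounds, and for every symmetric convex input body other than a
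parallelotope (Theorems~\ref{thm:order} and~\ref{thm:actuator}).
\end{enumerate}

Several ingredients have precedents. The priority rule is modelled on
earliest-deadline-first scheduling \cite{liu}. Sign protocols for finite-time
consensus appear in \cite{cortes}, and control from both the front and rear
gaps in \cite{horn}. Steepest paths and midrange updates are standard in
Lipschitz learning on graphs \cite{kyng,amir}. The comparison of the two ends
of an extremal path is a discrete relative of the two-point maximum principle
in \cite{andrews}.

\section{Background and Problem Definition}
Consider $n$ agents with positions $x_i\in\R^d$, planned trajectories
$x_{d,i}$ and errors $\delta_i=x_i-x_{d,i}$. Bounds and constraints are
imposed on each axis separately, so we take $d=1$ unless stated otherwise.
With $D=d/dt$, the errors obey
\begin{equation}
P(D)\delta_i=u_i+w_i,\qquad
P(D)=D\prod_{l=1}^{r-1}(D+\alpha_l),
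\label{eq:model}
\end{equation}
where $\alpha_l\ge0$. The input $u_i$ is the correction added to the
feedforward $P(D)x_{d,i}$, and $w_i$ is a disturbance. Both are measurable,
with
\[
|u_i|\le U,\qquad |w_i|\le W,\qquad c:=U-W>0.
\]
Order $r=1$ is the kinematic model of \cite{source}. For $r=2$ we write
$\alpha=\alpha_1$. The agent is then a double integrator if $\alpha=0$, and it
follows velocity setpoints through an autopilot of bandwidth $\alpha$ if
$\alpha>0$. The state $X$ collects the errors and their first $r-1$
derivatives.

Let $g$ be the impulse response of \eqref{eq:model}, which is positive on
$(0,\infty)$, and let $G(h)=\int_0^h g$. Let $y_i(t,\tau)$ be the error that
agent $i$ would have at time $\tau$ if $u_i+w_i$ vanished after time $t$. Then
$y_i(\tau,\tau)=\delta_i(\tau)$ and
\begin{equation}
\partial_t y_i(t,\tau)=g(\tau-t)\,\bigl(u_i(t)+w_i(t)\bigr).
\label{eq:pred}
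\end{equation}
For $r=1$, $g=1$ and $y_i=\delta_i(t)$. For $r=2$,
$g(h)=\int_0^he^{-\alpha\sigma}d\sigma$ and
$y_i=\delta_i(t)+g(\tau-t)\dot\delta_i(t)$.

Add a reference node $0$ with $\delta_0=y_0=0$, and put $c_0=0$ and $c_i=c$
for $i\ge1$. Let $\mathcal A$ be any set of arcs between distinct nodes. Given
a horizon $0<T\le\infty$ and continuous margins $s_{ij}:[0,T)\to(0,\infty)$,
the \emph{corridor} is
\begin{equation}
\delta_i(t)-\delta_j(t)<s_{ij}(t),\qquad (i,j)\in\mathcal A.
\label{eq:corridor}
\end{equation}
Arcs between agents encode separation and range, and arcs at node $0$ encode
tracking tolerances. Two agents joined by an arc in either direction are
neighbours and can observe each other's state.

\begin{assumption}
\label{ass:shape}
If $r=1$, every margin is strictly decreasing. If $r\ge2$, every margin is
$C^r$ and satisfies $P(D)s_{ij}\le0$.
\end{assumption}

Constant margins qualify for $r\ge2$. The funnel
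$s_\infty+(s_0-s_\infty)e^{-\mu t}$, with $s_0>s_\infty\ge0$ and $\mu>0$,
qualifies for $r=1$, and for $r=2$ when $\mu\le\alpha$.

An initial condition $(t_0,X)$ is \emph{viable} if, for every disturbance, some
input keeps \eqref{eq:corridor} on $[t_0,T)$. This input may depend on the
whole state and on the future of the disturbance. A feedback law is
\emph{complete} if, from every viable initial condition and under every
disturbance, all its Filippov solutions keep \eqref{eq:corridor} on $[t_0,T)$.

\noindent\textbf{Problem statement:}
(i) Find a complete law that uses only the current states of neighbours,
together with an exact test for viability. (ii) Give an offline gain rule for
a Lipschitz implementation. (iii) Identify obstructions to the existence of
complete local laws.

\section{Exact Safety Certificates}
This section defines the protocol, proves that it is complete, and derives the
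consequences for tracking, collision avoidance and connectivity. Here and in
Section~\ref{sec:gain}, $r\le2$ and Assumption~\ref{ass:shape} holds.

\subsection{The Deadline Protocol}
The predicted excess and the \emph{deadline} of an arc are
\begin{align*}
e_{ij}(t,\tau)&=y_i(t,\tau)-y_j(t,\tau)-s_{ij}(\tau),\\
\tau_{ij}&=\inf\{\tau\in[t,T):e_{ij}(t,\tau)\ge0\}.
\end{align*}
Put $\tau_i^-=\min_j\tau_{ij}$ and $\tau_i^+=\min_j\tau_{ji}$, where empty
infima and minima equal $T$. Agent $i$ serves the earlier deadline:
\begin{equation}
u_i\in
\begin{cases}
\{-U\},&\tau_i^-<\tau_i^+,\\
\{+U\},&\tau_i^+<\tau_i^-,\\
[-U,U],&\tau_i^-=\tau_i^+.
\end{cases}
\label{eq:law}
\end{equation}
In particular, an agent that predicts no violation may apply any nominal
input. The role of Assumption~\ref{ass:shape} is to make a predicted violation
persist once it begins.

\begin{lemma}[Single crossing]
\label{lem:cross}
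Fix $t$, an arc $a$ and $\kappa\ge0$, and let
$f(\tau)=e_a(t,\tau)+\kappa G(\tau)$ on $[t,T)$.
\begin{enumerate}
\item[(i)] If $f(t)<0$, then $f$ has at most one zero and is positive after it.
\item[(ii)] If $f(t)\le0$, $h>0$, $\tau\ge t+h$ and $f(\tau)\ge-\kappa G(h)$,
then $f\ge0$ on $[\tau+h,T)$.
\item[(iii)] If $r=2$, then $f(\tau)\ge f(t)+g(\tau-t)f'(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=1$, $G(h)=h$ and $f(\tau)-\kappa\tau$ is strictly increasing, which
gives (i) and (ii).

For $r=2$ we have $f''+\alpha f'\ge\kappa$. Hence $e^{\alpha\tau}f'(\tau)$ is
nondecreasing, and variation of constants gives, for $\sigma\ge\tau$,
\begin{equation}
f(\sigma)\ge f(\tau)+g(\sigma-\tau)f'(\tau)+\kappa G(\sigma-\tau).
\label{eq:voc}
\end{equation}
This proves (iii). In (i), $f'$ is positive at some point before the first
zero, and so remains positive. In (ii), if $f'(\tau)\ge0$, the claim follows
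from \eqref{eq:voc}. If $f'(\tau)<0$, then $f'<0$ and therefore
$f''\ge\kappa$ on $[t,\tau]$. Since $G(h)\le h^2/2$, this gives
$f(t)>f(\tau)+\kappa h^2/2\ge0$, a contradiction.
\end{proof}

By Lemma~\ref{lem:cross}(i), inside the corridor $\tau_i^-<\tau_i^+$ holds if
and only if some $\tau\in(t,T)$ satisfies
\begin{equation}
\max_l e_{il}(t,\tau)>0>\max_l e_{li}(t,\tau),
\label{eq:vote}
\end{equation}
with $\max\emptyset=-\infty$. This is an open condition on $(t,X)$, as is its
mirror image. Thus \eqref{eq:law} is upper semicontinuous with nonempty
compact convex values. Such inclusions have local solutions, which continue to
the boundary of any compact domain \cite[\S7]{filippov}. (The disturbance is
removed by subtracting its forced response.) As the inputs are bounded, a
solution continues up to $T$ unless it reaches the corridor boundary. The same
openness shows that, for any measurable tie-breaking rule, Filippov solutions
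satisfy \eqref{eq:law} inside the corridor.

The next lemma explains why local information suffices: the two ends of a
globally worst walk can tell locally which way to move. Walks follow the arc
directions and may have no arcs.

\begin{lemma}[Ends of an extremal walk]
\label{lem:walk}
Let real numbers $f_a$, $a\in\mathcal A$, a number $\Gamma\ge0$ and a sequence
$\phi$ be given. For a walk $p$ from $i$ to $j$ with $k$ arcs, put
\begin{equation}
\psi_p=\sum_{a\in p}f_a+\phi(k)-(c_i+c_j)\Gamma.
\label{eq:psi}
\end{equation}
Suppose that $p$ maximizes $\psi$ over all walks and that $k\ge1$. If $i\ne0$,
then
\begin{align*}
\max_l f_{il}&\ge\phi(k-1)-\phi(k),\\
\max_l f_{li}&\le\phi(k)-\phi(k+1).
\end{align*}
If $j\ne0$, the same two bounds hold for $\max_lf_{lj}$ and $\max_lf_{jl}$,
respectively.
\end{lemma}

\begin{proof}
Deleting the first arc $(i,l)$ cannot increase $\psi$, so
$f_{il}+\phi(k)-\phi(k-1)\ge(c-c_l)\Gamma\ge0$. Prepending any arc $(l,i)$
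cannot increase $\psi$, so
$f_{li}+\phi(k+1)-\phi(k)\le-(c-c_l)\Gamma\le0$. At $j$, delete the last arc
or append one.
\end{proof}

\subsection{Completeness}
Let $S_{ij}(\tau)$ be the length of a shortest directed path from $i$ to $j$
when arc $a$ has length $s_a(\tau)$, with $S_{ij}=\infty$ if there is no path.

\begin{theorem}[Local feedback attains the viability kernel]
\label{thm:main}
Let $r\le2$ and let Assumption~\ref{ass:shape} hold. For every initial
condition $(t_0,X)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $(t_0,X)$ is viable.
\item[(b)] For all nodes $i\ne j$ and all $\tau\in[t_0,T)$,
\begin{multline}
y_i(t_0,\tau)-y_j(t_0,\tau)\\
<S_{ij}(\tau)+(c_i+c_j)\,G(\tau-t_0).
\label{eq:cert}
\end{multline}
\item[(c)] The state starts in the corridor and, under every disturbance,
every solution of \eqref{eq:model} and \eqref{eq:law} stays in it on
$[t_0,T)$.
\end{enumerate}
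\end{theorem}

\begin{proof}
Shift time so that $t_0=0$. Since solutions exist, (c) implies (a).

Assume (a). Fix $i\ne j$ and take $w_i=W$ and $w_j=-W$, omitting node $0$. By
\eqref{eq:pred}, every input gives
\[
\delta_i(\tau)-\delta_j(\tau)\ge y_i(0,\tau)-y_j(0,\tau)-(c_i+c_j)G(\tau).
\]
For an input that keeps the corridor, summing \eqref{eq:corridor} along a
shortest path shows that the left side is less than $S_{ij}(\tau)$. This
proves (b).

Assume (b). Taking $\tau=0$ shows that the state starts in the corridor.
Suppose that a solution first reaches the boundary at a time $t_e<T$.

\emph{Step 1: choice of a look-ahead time.}
Fix $T'\in(t_e,T)$. By compactness there is $\varepsilon>0$ such that
\eqref{eq:cert} still holds on $[0,T']$ with $G-\varepsilon$ in place of $G$.
For each $t<t_e$, Lemma~\ref{lem:cross}(i) shows that only finitely many
$\tau$ make some $e_a(t,\tau)$ vanish. By Fubini's theorem, almost every
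$\tau\in(t_e,T')$ therefore satisfies
\begin{equation}
e_a(t,\tau)\ne0\ \text{ for all $a$ and almost all $t\in[0,t_e]$}.
\label{eq:noties}
\end{equation}
Fix such a $\tau$ with $G(\tau-t_e)<\varepsilon$.

\emph{Step 2: a global potential stays nonpositive.}
Write $[z]_+=\max\{z,0\}$. For $t\in[0,t_e]$, define $\psi_p(t)$ by
\eqref{eq:psi} with
\[
f_a=e_a(t,\tau),\qquad\phi=0,\qquad\Gamma=[G(\tau-t)-\varepsilon]_+,
\]
and let $\Psi=\max_p\psi_p$. The sum along a walk from $i$ to $j$ telescopes
to $y_i-y_j-\sum_{a\in p}s_a(\tau)$. Removing a cycle thus increases $\psi_p$,
so the maximum is over finitely many paths and $\Psi$ is Lipschitz. Walks
without arcs have $\psi_p\le0$, and the choice of $\varepsilon$ gives
$\Psi(0)\le0$.

Consider a time at which $\Psi>0$, \eqref{eq:noties} applies, and the
derivatives below exist. Let $p$, from $i$ to $j$, be a maximizer. If $i\ne0$,
Lemma~\ref{lem:walk} and \eqref{eq:noties} give \eqref{eq:vote}, so $u_i=-U$.
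Likewise $u_j=U$ if $j\ne0$. By \eqref{eq:pred},
\begin{equation}
\dot\psi_p\le-(c_i+c_j)\,g(\tau-t)-(c_i+c_j)\dot\Gamma\le0.
\label{eq:decrease}
\end{equation}
Since $\Psi-\psi_p$ has a minimum at this time, $\dot\Psi=\dot\psi_p$. Hence
$\dot\Psi\le0$ almost everywhere on $\{\Psi>0\}$, and $\Psi\le0$ on $[0,t_e]$.

\emph{Step 3: the boundary is not reached.}
We have $\Gamma=0$ on some interval $[t_1,t_e]$ with $t_1<t_e$. Step~2, applied
to single arcs, gives $e_a(t,\tau)\le0$ there. Choose $a$ with
$e_a(t_e,t_e)=0$. If $r=1$, strict monotonicity gives $e_a(t_e,\tau)>0$, a
contradiction. If $r=2$, put $\zeta(t)=e_a(t,t)$. Its derivative equals the
derivative of $e_a(t,\cdot)$ at $t$, so Lemma~\ref{lem:cross}(iii) gives
$\zeta+g(\tau-t)\dot\zeta\le0$ on $[t_1,t_e]$. Consequently
\[
\zeta(t_e)\le\zeta(t_1)\exp\Bigl(-\int_{t_1}^{t_e}\frac{dt}{g(\tau-t)}\Bigr)<0,
\]
which is again a contradiction. This proves (c).
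\end{proof}

\begin{remark}
The test \eqref{eq:cert} is global, but no agent evaluates it. An agent needs
only its relative states and the margins of its own arcs. It needs no
knowledge of $n$, of $W$, or of the rest of the graph.
\end{remark}

\subsection{Finite-Time Tracking and Disagreement}
The freedom at ties can be used for tracking. Take $t_0=0$ in the rest of this
section.

\begin{corollary}[Minimum-time tracking]
\label{cor:time}
Let $r=1$ and $T=\infty$, and let the margins be strictly decreasing and
bounded away from zero. Break ties in \eqref{eq:law} by $u_i=-U\sign\delta_i$.
Every Filippov solution from a viable state keeps the corridor and satisfies
\[
\max_i|\delta_i(t)|\le\bigl[\max_i|\delta_i(0)|-ct\bigr]_+ .
\]
No controller guarantees a smaller bound, even without the corridor.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives safety. Suppose that
$\delta_i=\max_l|\delta_l|>0$. Near this state, $\delta_l-\delta_i<\inf s_{li}$
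for every arc $(l,i)$. Hence $\tau_i^+=\infty$, and $u_i=-U$ whether or not
there is a tie. The case of a negative extreme is symmetric, so the maximum
decreases at rate at least $c$ while it is positive. The disturbance
$w_i=W\sign\delta_i(0)$ prevents faster decay under any input.
\end{proof}

Let $\mathcal H$ be a connected undirected graph on the agents, with graph
distance $\hop(i,j)$. If all its links have the same margin, the kinematic
protocol does not need to know that margin. One law is then optimal at all
times simultaneously.

\begin{corollary}[Optimal disagreement envelope]
\label{cor:envelope}
Let $r=1$ and
$u_i=U\sign(\max_{j\sim i}\delta_j+\min_{j\sim i}\delta_j-2\delta_i)$. Along
every Filippov solution, $\max_{i\sim j}|\delta_i(t)-\delta_j(t)|$ is at most
\[
\rho^*(t)=\max_{i\ne j}
\frac{\bigl[\,|\delta_i(0)-\delta_j(0)|-2ct\,\bigr]_+}{\hop(i,j)}.
\]
If $W=0$, no input achieves a smaller value at any time $t$.
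\end{corollary}

\begin{proof}
Give both orientations of each link the margin
$\rho^*(t)+\varepsilon e^{-t}$, with $T=\infty$. Then \eqref{eq:cert} holds.
Condition \eqref{eq:vote} implies
$\max_{j\sim i}(\delta_i-\delta_j)>\max_{j\sim i}(\delta_j-\delta_i)$, and
symmetrically, so the stated law is a selection of \eqref{eq:law}. Apply
Theorem~\ref{thm:main} and let $\varepsilon\to0$. Conversely, if $W=0$, every
input leaves $|\delta_i(t)-\delta_j(t)|\ge|\delta_i(0)-\delta_j(0)|-2ct$, and
this difference is spread over $\hop(i,j)$ links.
\end{proof}

\subsection{Collision Avoidance and Connectivity}
Return to $\R^d$. As in \cite{source}, let $\dsafe$ be the collision
threshold, $R_c$ the communication radius, and
$d^q_{ij}=\norm{x_{d,i}-x_{d,j}}_2$.

\begin{corollary}[Euclidean guarantees]
\label{cor:physical}
Let $r\le2$. On every axis, give both orientations of each link of
$\mathcal H$ a margin $s$ that satisfies Assumption~\ref{ass:shape} and
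\[
\sqrt d\,s(t)\le\min\Bigl\{\min_{i\sim j}\bigl(R_c-d^q_{ij}(t)\bigr),\
\min_{i\ne j}\frac{d^q_{ij}(t)-\dsafe}{\hop(i,j)}\Bigr\}.
\]
If \eqref{eq:cert} holds on every axis, then under \eqref{eq:law} all pairs
stay more than $\dsafe$ apart, and all links of $\mathcal H$ stay shorter than
$R_c$, on $[0,T)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives
$\norm{\delta_i-\delta_j}_2<\sqrt d\,s\,\hop(i,j)$. Apply the triangle
inequality.
\end{proof}

\begin{remark}
For $d\ge2$, fitting boxes inside the Euclidean constraints is conservative,
and exactness refers to the boxes. For a platoon of double integrators with
constant planned speed and spacing $q\in(\dsafe,R_c)$, nothing is lost. The
margins $s_{i,i+1}=q-\dsafe$ and $s_{i+1,i}=R_c-q$ are the physical
constraints, and the deadlines are the times to collision and to
disconnection. Reacting to the smallest of these times saves every platoon
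that can be saved.
\end{remark}

\section{Coupling-Gain Design Rule}
\label{sec:gain}
The protocol \eqref{eq:law} is discontinuous. This section replaces it by a
saturated Lipschitz law when the certificate holds with room to spare.

Let $t_0=0$ and $0<T_f<T$. The initial state has \emph{clearance} $\Delta>0$
if, on $[0,T_f]$, all margins are at least $\Delta$ and \eqref{eq:cert} holds
with the margins $s_a-\Delta$. Choose an integer $N\ge2$ such that $h=T_f/N$
satisfies $8cG(2h)\le\Delta$, and set
\[
\kappa=\frac{\Delta}{4G(T_f)},\quad b=\kappa G(h),\quad
K=\Bigl\lceil\frac{16UG(T_f)}{\Delta}\Bigr\rceil.
\]
Let $f_a(t,\tau)=e_a(t,\tau)+\kappa G(\tau)$, and let $\chi$ clip its argument
to $[0,1]$. The \emph{urgency} of an arc is a soft count of the sample times
at which it is predicted to fail:
\begin{equation}
\nu_a(t)=\sum_{l\in\mathbb N:\ t+h\le lh\le T_f}\chi\bigl(1+f_a(t,lh)/b\bigr).
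\label{eq:urgency}
\end{equation}
Put $\nu_i^-=\max_j\nu_{ij}$ and $\nu_i^+=\max_j\nu_{ji}$, where empty maxima
are now $0$. For any nominal input with $|v_i|\le U$, let
\begin{equation}
u_i=\sat_U\bigl(v_i+m(\nu_i^+-\nu_i^-)\bigr),
\label{eq:smooth}
\end{equation}
where $\sat_U$ clips to $[-U,U]$.

\begin{theorem}[Graph-independent gain]
\label{thm:gain}
Let $r\le2$, let Assumption~\ref{ass:shape} hold, and let the initial state
have clearance $\Delta$. If $m\ge2UK$, then \eqref{eq:smooth} keeps the
corridor on $[0,T_f-h]$ under every disturbance.
\end{theorem}

\begin{proof}
It suffices to keep every $f_a(t,t)$ negative. This holds at $t=0$. Suppose
that it first fails at $t_e\le T_f-h$. Choose $l\in\{2,\dots,N\}$ with
$(l-2)h<t_e\le(l-1)h$, and put $\tau=lh$.

For $t\le t_e$, the index $l$ occurs in \eqref{eq:urgency}. By
Lemma~\ref{lem:cross}(ii), every summand that follows a positive summand
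equals $1$. Therefore
\begin{equation}
\chi\bigl(1+f_a(t,\tau)/b\bigr)=\chi\bigl(\nu_a(t)-N+l\bigr).
\label{eq:level}
\end{equation}
Define $\psi_p(t)$ by \eqref{eq:psi} with $f_a=f_a(t,\tau)$,
$\Gamma=[G(\tau-t)-G(2h)]_+$ and
\[
\phi(k)=b\sum_{q=1}^k\min\{q/K,1\}.
\]
For a walk from $i$ to $j$ with $k\ge1$ arcs, the clearance gives
$\sum_{a\in p}e_a(0,\tau)\le-k\Delta+(c_i+c_j)G(\tau)$. Each of
$\kappa G(\tau)$, $b$ and $2cG(2h)$ is at most $\Delta/4$, so
$\psi_p(0)\le-k\Delta/4$. Under any input,
$\dot\psi_p\le2(U+W+c)\,g(\tau-t)=4Ug(\tau-t)$. Thus
$\psi_p(t)\le-k\Delta/4+4UG(T_f)$, which is nonpositive for $k\ge K$. Walks
without arcs also have $\psi_p\le0$.

It follows that $\Psi=[\sup_p\psi_p]_+$ is Lipschitz and $\Psi(0)=0$. When
$\Psi>0$, it is attained by a walk with $1\le k<K$. If this walk starts at
$i\ne0$, Lemma~\ref{lem:walk} and \eqref{eq:level} give
\begin{align*}
\chi(\nu_i^--N+l)&\ge1-k/K,\\
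\chi(\nu_i^+-N+l)&\le1-(k+1)/K.
\end{align*}
Since $\chi$ is nondecreasing and $1$-Lipschitz, $\nu_i^--\nu_i^+\ge1/K$, and
so $u_i=-U$. In the same way, $u_j=U$ if the walk ends at $j\ne0$. Hence
\eqref{eq:decrease} holds, and $\Psi=0$ on $[0,t_e]$.

At $t_e$ we have $\Gamma=0$, so $f_a(t_e,\tau)\le-\phi(1)<0$ for every arc.
Take an arc with $f_a(t_e,t_e)=0$. If $r=1$, monotonicity gives
$f_a(t_e,\tau)\ge0$. If $r=2$, the derivative of $f_a(t,t)$ at its first zero
is nonnegative, and Lemma~\ref{lem:cross}(iii) gives the same inequality.
Either case is a contradiction.
\end{proof}

\begin{remark}
The parameters depend only on the agent model, $T_f$ and $\Delta$. If
$m\ge4UK$, the same proof tolerates an error of $1/(4K)$ in every urgency, so
the admissible measurement noise is also independent of the graph.
\end{remark}

\section{Limits of Local Feedback}
This section shows that the restrictions of Theorem~\ref{thm:main} reflect
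real obstructions. An \emph{$L$-hop law} assigns to each agent an admissible
input $F_i$ that depends on time and on the current states of the agents
within $L$ hops, and that is continuous at almost every point. The functions
$F_i$ may be designed with full knowledge of the graph and the margins.

For $T<\infty$, Theorem~\ref{thm:main} supplies a complete $1$-hop law in this
sense. Take $F_i=U\sign(\tau_i^--\tau_i^+)$ when the constraints at $i$ hold,
and $F_i=0$ otherwise. To check continuity, vary $\delta_i$ alone over the
interval on which those constraints hold. The two deadlines move in opposite
directions, strictly while they are below $T$, so the ties form a subinterval.
In its interior, all predicted excesses at $i$ are uniformly negative, and
this persists under small changes of $(t,X)$. Each such line therefore
contains at most four points of discontinuity.

\subsection{Order of the Agents and Shape of the Margins}

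\begin{theorem}[No complete local law beyond second order]
\label{thm:order}
Let $U=1$, $W=0$, $T=2$ and $L\ge1$. Consider $n=2L+4$ agents of the form
\eqref{eq:model}, with arcs $(i,i+1)$ for $1\le i<n$.
\begin{enumerate}
\item[(i)] If $r\ge3$ and all margins equal $1$, no $L$-hop law is complete.
\item[(ii)] If $r\le2$, there are smooth margins, all but one of which satisfy
Assumption~\ref{ass:shape}, for which no $L$-hop law is complete.
\end{enumerate}
\end{theorem}

Part (i) is plain collision avoidance on a line, and it covers the usual
vehicle model with an engine lag. In both parts, the unforced motion can touch
a constraint and then move away from it. The two agents involved must then
move together, in a direction that only distant agents determine.

\begin{proof}
\emph{Step 1: a common form.}
Let $A=L+2$ and $B=L+3$ be the two middle agents. If $r\le2$, put
$q_1(t)=(t-1)^2$ and $q_2(t)=2-t$. If $r\ge3$, put
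\begin{align*}
q_1(t)&=\int_0^{t-1}\!\!\int_0^{v}
e^{-\alpha_1(v-\sigma)-\alpha_2\sigma}\,d\sigma\,dv,\\
q_2(t)&=\int_t^2e^{\alpha_1(2-\sigma)}d\sigma,
\end{align*}
so that $P(D)q_1=P(D)q_2=0$. In all cases $q_1(1)=0$, $q_1>0$ elsewhere,
$q_2(2)=0$, and $q_2(t)\ge2-t$ on $[0,2]$. Consider agents $P(D)z_i=u_i$ with
constraints
\begin{equation}
z_i-z_{i+1}<\beta_i(t),
\label{eq:zcorr}
\end{equation}
where $\beta_A=\Lambda q_1$ and $\beta_i=\Lambda q_2$ for $i\ne A$. For
$r\le2$, the substitution $\delta_i=z_i-i$ gives margins $1+\beta_i$, as
required in (ii). For $r\ge3$, the substitution
$\delta_i=z_i-i+\sum_{j<i}\beta_j$ gives the problem in (i). Both preserve the
dynamics and the class of $L$-hop laws, so it suffices to treat
\eqref{eq:zcorr}.

Let $\omega$ consist of the time $t$ and the states of agents $2,\dots,n-1$.
The laws $F_A$ and $F_B$ depend on $\omega$ only. Put $\theta=G(1/2)$ and
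$\bar z=G(2)$. At the base point $\omega_0$, the time is $0$ and these agents
are at rest: agents $2,\dots,A-1$ at $\theta$, agents $A$ and $B$ at $0$, and
agents $B+1,\dots,n-1$ at $-\theta$. Agents $1$ and $n$ will always start at
rest.

For initial data near $\omega_0$, all speeds, and the positions of $A$ and
$B$, are bounded up to time $2$, uniformly over inputs. Fix $\Lambda$ so large
that it exceeds all relative speeds and that the middle constraint holds
automatically outside $J=[1/2,3/2]$. Every other constraint then holds on
$[t,2)$ if and only if $z_i(2)\le z_{i+1}(2)$. Let $\Omega$ be the part with
$t>0$ of a sufficiently small open ball around $\omega_0$.

\emph{Step 2: barely viable states.}
Define
\[
\gamma(\omega)=\min_{\tau\in J}
\bigl[\beta_A(\tau)-y_A(t,\tau)+y_B(t,\tau)\bigr],
\]
where $y$ now denotes the unforced motion of $z$. Then $\gamma(\omega_0)=0$.
Call a pair $(u_A,u_B)$ feasible if $z_A-z_B\le\beta_A$ on $J$, and strictly
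feasible if this inequality is strict. Let $Z(\omega)$ be the supremum of
$z_A(2)$ over feasible pairs. For each $\eta\in(0,1)$, the pair $(1-\eta,1)$
is strictly feasible near $\omega_0$. Hence $Z(\omega)\to\bar z$ as
$\omega\to\omega_0$. By convexity, strictly feasible pairs approach the value
$Z(\omega)$.

Given $\omega\in\Omega$ and a small $\varepsilon>0$, place agent $1$ at
$Z-\varepsilon+G(2-t)$ and agent $n$ at $\bar z$. This state is viable, as the
following inputs show.
\begin{itemize}
\item Take a strictly feasible pair with $z_A(2)\ge Z-\varepsilon$, and reset
$u_B=-1$ after time $3/2$. Then
$z_B(2)\le y_B(t,2)+G(2-t)-2\theta<\bar z-3\theta/2$.
\item Take $u_1=-1$ and $u_n=0$, so that $z_1(2)=Z-\varepsilon$ and
$z_n(2)=\bar z$.
\item Steer agents $2,\dots,A-1$ to the position $z_A(2)$ at time $2$, and
agents $B+1,\dots,n-1$ to $\bar z-3\theta/2$.
\end{itemize}
The last item is possible because, at $\omega_0$, the reachable intervals
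$[\theta-\bar z,\theta+\bar z]$ and $[-\theta-\bar z,\bar z-\theta]$ contain
$\bar z$ and $\bar z-3\theta/2$, respectively, in their interiors.

\emph{Step 3: forced inputs.}
Let $u^\varepsilon$ be any safe input from this state. We claim that, as
$\varepsilon\to0$,
\begin{equation}
\begin{aligned}
\textstyle\int_t^{1/4}(1-u_A^\varepsilon)&\to0
&&\text{if }\gamma(\omega)\ge0,\\
\textstyle\int_t^{1/4}(1-u_B^\varepsilon)&\to0
&&\text{if }\gamma(\omega)\le0.
\end{aligned}
\label{eq:forced}
\end{equation}
Safety gives $z_A(2)\ge z_1(2)\ge Z-\varepsilon$. Every weak-$*$ limit point
$(u_A,u_B)$ is therefore feasible and attains $Z$. If $\gamma\ge0$, the pair
$(1,1)$ is feasible, and $g>0$ forces $u_A\equiv1$. Suppose that $\gamma\le0$
and $u_B\not\equiv1$ on $[t,1/4]$. Then $(u_A,1)$ is strictly feasible, again
because $g>0$. The pair $(1,1)$ is not strictly feasible, so $u_A\not\equiv1$.
Moving $u_A$ slightly towards $1$ now preserves feasibility and increases
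$z_A(2)$, which is impossible. Weak-$*$ compactness yields \eqref{eq:forced}.

\emph{Step 4: contradiction.}
Suppose that an $L$-hop law is complete, so that \eqref{eq:forced} applies to
its Filippov solutions. Since inputs are bounded, these solutions stay in any
given neighbourhood of $\omega$ for a time independent of $\varepsilon$. At
every common continuity point of $F_A$ and $F_B$ in $\Omega$, it follows that
\[
F_A=1\ \text{ if }\gamma\ge0,\qquad F_B=1\ \text{ if }\gamma\le0.
\]
The reflection $z_i\mapsto-z_{n+1-i}$ preserves \eqref{eq:zcorr}, $\Omega$ and
$\gamma$, and it maps complete laws to complete laws. Hence also
\[
F_B=-1\ \text{ if }\gamma\ge0,\qquad F_A=-1\ \text{ if }\gamma\le0.
\]
Thus $F_A+F_B=0$ almost everywhere in $\Omega$, and every Filippov solution
has $u_A+u_B=0$ almost everywhere while it remains in $\Omega$. Now take the
states of $\omega_0$ at a small positive time. This point lies in $\Omega$ and
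has $\gamma=0$, so both limits in \eqref{eq:forced} hold. They contradict
$u_A^\varepsilon+u_B^\varepsilon=0$ on a fixed initial interval.
\end{proof}

\begin{corollary}[Order dichotomy]
Fix an agent model \eqref{eq:model} with $U=1$ and $W=0$, and fix $L\ge1$.
Every finite-horizon corridor satisfying Assumption~\ref{ass:shape} has a
complete $L$-hop law if and only if $r\le2$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:order}(i). Constant margins
satisfy Assumption~\ref{ass:shape} when $r\ge3$.
\end{proof}

\subsection{Actuator Geometry}
Let $\mathcal B=-\mathcal B\subset\R^d$ be compact and convex with nonempty
interior, and let $\lambda\ge1$. Consider a chain of $n=L+2$ agents
$\dot\delta_i=u_i$ in $\R^d$, with $u_1\in\mathcal B$ and
$u_i\in\lambda\mathcal B$ for $i\ge2$. Impose the box corridor
\begin{equation}
\norm{\delta_i-\delta_{i+1}}_\infty<\Lambda(1-t),\qquad t\in[0,1),
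\label{eq:meet}
\end{equation}
where $\Lambda>2\lambda\max_{u\in\mathcal B}\norm u_\infty$.

\begin{theorem}[Equal parallelotopes are necessary]
\label{thm:actuator}
This problem has a complete $L$-hop law if and only if $\lambda=1$ and
$\mathcal B$ is a parallelotope.
\end{theorem}

\begin{proof}
By the choice of $\Lambda$, a motion satisfies \eqref{eq:meet} exactly when
all agents coincide at time $1$. That requirement is invariant under linear
changes of coordinates. If $\lambda=1$ and $\mathcal B$ is a parallelotope, we
may therefore take $\mathcal B$ to be a cube and apply Theorem~\ref{thm:main}
on each axis.

Conversely, let a complete law be given. Agent $1$ does not see agent $n$. Put
$p_j=(\delta_j-\delta_1)/(1-t)$ for $1<j<n$. Let $z\in\partial\mathcal B$ have
an outer normal $\xi$, scaled so that $\ip\xi z=1$, and suppose that
\begin{equation}
z-p_j\in\lambda\mathcal B,\qquad 1<j<n.
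\label{eq:reach}
\end{equation}
Place agent $n$ at $\delta_1+(1+\lambda)(1-t)z$. All agents can meet at
$\delta_1+(1-t)z$, so the state is viable. Any meeting requires
$\int_t^1\ip{\xi}{u_1-u_n}=(1+\lambda)(1-t)$, and hence $\ip\xi{u_1}=1$ almost
everywhere. At a continuity point of $F_1$, condition \eqref{eq:reach}
therefore implies
\begin{equation}
\ip\xi{F_1}=1.
\label{eq:face}
\end{equation}
If $\lambda>1$ and all $p_j$ are small, \eqref{eq:reach} holds for both $z$
and $-z$, which contradicts \eqref{eq:face}. Thus $\lambda=1$.

Let $\Xi=-\Xi$ be the set of gradients of the norm $\norm\cdot_{\mathcal B}$
at its points of differentiability. These points are dense, so
$\norm x_{\mathcal B}=\sup_{\xi\in\Xi}\ip\xi x$. If $\Xi$ contains at most $d$
pairs $\pm\xi$, then $\mathcal B$ is a bounded intersection of at most $d$
slabs, that is, a parallelotope.

Otherwise $\Xi$ contains a minimal linearly dependent family
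$\xi_1,\dots,\xi_M$ of pairwise nonparallel vectors, and $M\ge3$. After
changing signs and reordering, $\sum_l\mu_l\xi_l=0$ with
$0<\mu_1\le\dots\le\mu_M$. Let $z_l\in\partial\mathcal B$ be a point at which
the gradient is $\xi_l$. Choose $p$ with $\ip{\xi_l}p=1$ for $l\ge2$, so that
$\ip{\xi_1}p<0$. For small $\eta>0$, differentiability places $-z_1-\eta p$
and all $z_l-\eta p$ with $l\ge2$ in the interior of $\mathcal B$. Thus
\eqref{eq:reach} holds for $-z_1,z_2,\dots,z_M$ whenever all $p_j$ are close
to $\eta p$. This open set contains a continuity point of $F_1$. There
\eqref{eq:face} gives
\[
0=\sum_l\mu_l\ip{\xi_l}{F_1}=-\mu_1+\mu_2+\dots+\mu_M>0,
\]
a contradiction.
\end{proof}

\section{Numerical Illustration}
The values in this section come from closed formulas, not from simulation.
Consider $n\ge4$ kinematic agents on a line, with $U=1$, $W=0$, $T=\infty$ and
$R_c\ge\dsafe+2$. The planned spacing is $\dsafe+s(t)$, where
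$s(t)=0.2+0.8e^{-t}$. Every gap starts $\epsilon>0$ shorter than planned, so
$\delta_i(0)=-i\epsilon$.

With the margin $s$ on both orientations of each link, \eqref{eq:cert} reduces
to $\epsilon<s(\tau)+2\tau/(n-1)$ for all $\tau\ge0$, that is, to
\[
\epsilon<0.2+\frac{2}{n-1}\bigl(1+\ln(0.4(n-1))\bigr).
\]
Below this threshold, the protocol of Corollary~\ref{cor:time} avoids
collisions, preserves the chain and reaches the formation in minimum time. At
or above it, no admissible input keeps all gaps larger than $\dsafe$. The
initial-margin condition of \cite{source} requires
$\epsilon\sqrt{n(n^2-1)/6}<1$, whatever the gain. Table~\ref{tab:compare}
compares the two thresholds.

\begin{table}[h]
\centering
\caption{Thresholds for the initial gap error $\epsilon$.}
\label{tab:compare}
\begin{tabular}{rcc}
\toprule
$n$ & Certificate of \cite{source} & Exact threshold\\
\midrule
10 & $7.8\times10^{-2}$ & $0.707$\\
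100 & $2.4\times10^{-3}$ & $0.295$\\
1000 & $7.7\times10^{-5}$ & $0.214$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For identical first- and second-order agents with per-axis input bounds and
box corridors satisfying Assumption~\ref{ass:shape}, serving the earliest
predicted violation keeps the corridor whenever any controller can guarantee
to do so. Global information and knowledge of future disturbances add no safe
initial states. The counterexamples show that this can fail from third order
on, with one inadmissible margin, with unequal bounds, and with input sets
that are not parallelotopes. They concern exact completeness of memoryless,
almost everywhere continuous laws. How closely local feedback can approach the
kernel in those cases, and under the nonconvex Euclidean constraints
themselves, is not settled here.

\begin{thebibliography}{99}
\bibitem{source} Y. Purswani, S. Agarwal, and A. Tiwari, ``Safety and
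connectivity certificates for finite-time formation transitions,''
arXiv:2611.13927.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{savla} K. Savla, G. Notarstefano, and F. Bullo, ``Maintaining
limited-range connectivity among second-order agents,'' \emph{SIAM J. Control
Optim.}, vol.~48, 2009.
\bibitem{wang} L. Wang, A. D. Ames, and M. Egerstedt, ``Safety barrier
certificates for collisions-free multirobot systems,'' \emph{IEEE Trans.
Robot.}, vol.~33, 2017.
\bibitem{schaa} J. Schaa, M. Charitidou, D. V. Dimarogonas, and T. Berger,
``Distance-based formation control with prescribed performance for
higher-order multi-agent systems,'' arXiv:2608.12896.
\bibitem{trakas} P. S. Trakas, C. P. Bechlioulis, and T. Berger, ``Safe
platooning under input constraints with link-wise velocity string stability,''
arXiv:2610.39964.
\bibitem{sadra} S. Sadraddini, S. Sivaranjani, V. Gupta, and C. Belta,
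``Provably safe cruise control of vehicular platoons,'' arXiv:1706.01195.
\bibitem{shi} H. Shi, T. Gao, L. Gao, M. Kuang, and J. Zhu,
``Minimum-displacement safe admission to open formations under fixed
deadlines,'' arXiv:2612.48141.
\bibitem{liu} C. L. Liu and J. W. Layland, ``Scheduling algorithms for
multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol.~20,
1973.
\bibitem{cortes} J. Cort\'es, ``Finite-time convergent gradient flows with
applications to network consensus,'' \emph{Automatica}, vol.~42, 2006.
\bibitem{horn} B. K. P. Horn, ``Suppressing traffic flow instabilities,'' in
\emph{Proc. IEEE Conf. Intelligent Transportation Systems}, 2013.
\bibitem{kyng} R. Kyng, A. Rao, S. Sachdeva, and D. A. Spielman, ``Algorithms
for Lipschitz learning on graphs,'' arXiv:1505.00290.
\bibitem{amir} G. Amir, F. Nazarov, and Y. Peres, ``Convergence rate of
$\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase
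transition at $p=3$,'' arXiv:2508.19411.
\bibitem{andrews} B. Andrews and J. Clutterbuck, ``Lipschitz bounds for
solutions of quasilinear parabolic equations in one space variable,''
\emph{J. Differential Equations}, vol.~246, 2009.
\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with
Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}
\end{document}
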